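# Outage Probability in Distributed Distributionally Robust Optimization: One Unit of Budget per Linear Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

The constrained $D$-norm ($CD$-norm) uncertainty set protects a model against shifts in the mixture weights of $N$ workers. Its budget $\Gamma$ is meant to control the outage probability, *i.e.*, the probability that the realized loss exceeds the robust value. However, the classical guarantee for budgeted sets assumes independent deviations, and weights that sum to one are dependent. This raises three questions: 1) what the outage probability of the $CD$-norm set is; 2) how much budget is needed when the weights obey $k$ linear equations; 3) whether skewed distributions can be handled. To answer them, we prove that Hoeffding's inequality for symmetric unimodal variables survives conditioning on any $k$ homogeneous linear equations, at the price of the $k$ largest coefficients. A version for arbitrary log-concave variables loses a factor of two. Consequently, the smallest budget that guarantees a small outage probability $\delta$ is $\Theta(\min\{N,\,k+\sqrt{N\log(1/\delta)}\})$, whereas existing techniques need order $\sqrt{Nk}$ or more. For the $CD$-norm set itself, we determine the worst-case outage probability under symmetric unimodal laws up to an absolute constant, and up to a factor $1+o(1)$ when $\Gamma=o(N)$. With symmetry alone, no nontrivial guarantee is possible.

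## 1 Introduction

A model trained on $N$ workers is seldom deployed on the mixture of workers for which it was trained. Distributionally robust optimization (DRO) guards against this shift by solving

$$\min_{w}F_\Gamma(w)\quad\text{with}\quad F_\Gamma(w):=\max_{p\in\mathcal P_\Gamma}\sum\nolimits_j p_jf_j(w),\tag{1}$$

where $f_j$ is the possibly non-convex risk of worker $j$ [3]. Jiao, Yang and Song [1] designed an asynchronous algorithm for this problem and introduced the $CD$-norm uncertainty set. It is the case $k=1$ of

$$\mathcal P_\Gamma=\Big\{p\in\mathbb R^N_+:\ |p_j-q_j|\le\tilde p_j\ \ \forall j,\quad \sum\nolimits_j\frac{|p_j-q_j|}{\tilde p_j}\le\Gamma,\quad Bp=Bq\Big\}.\tag{2}$$

Here $q$ is the prior distribution and $\tilde p_j>0$ are the widths. The matrix $B$ has $k<N$ linearly independent rows, the first of which is $\mathbf 1^\top$. Further rows record known totals. For example, if the workers are indexed by $m$ regions and $m$ device types, and the share of every region and every device type is known, then $N=m^2$ and $k=2m-1$.

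It is asserted in [1, 2] that $\Gamma$ controls the outage probability, but no probability model or bound accompanies the assertion. Without the equations $Bp=Bq$, such control is a theorem of Bertsimas and Sim [4], whose proof requires independent deviations $p_j-q_j$. The equation $\mathbf 1^\top p=1$, which distinguishes the $CD$-norm set from the classical $D$-norm set, rules out independence. Three questions therefore remain. First, what is the outage probability of the $CD$-norm set for arbitrary widths? Second, how does the required budget grow with $k$? Finally, what happens for skewed distributions, which are the rule for probability vectors?

We keep the independent deviations of [4] as a prior and condition them on the equations that $p$ is known to satisfy. This model includes the uniform distribution on the feasible weights and truncated Dirichlet distributions with parameters at least one.

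**Contributions.** Our results are as follows.

**1.** We prove a Hoeffding inequality for symmetric unimodal or log-concave variables conditioned on $k$ linear equations. It depends on the equations only through their number (Theorem 1).

**2.** We show that each equation costs one unit of budget. For symmetric unimodal laws, the worst-case outage probability is, up to explicit lower-order factors, the probability that a sum of $N-k$ independent uniform variables exceeds $\Gamma-k$ (Theorem 2). For the $CD$-norm set we obtain its exact asymptotics (Theorem 3).

**3.** We show that skewed log-concave laws at most double the required budget. They have the same leading constant when $k=o(\sqrt N)$ (Theorem 4 and Corollary 1). Symmetry, the hypothesis of [4], is not sufficient even when $k=1$ (Fact 1).

## 2 Preliminaries

### 2.1 Probabilistic Guarantees in Robust Optimization

For independent symmetric deviations, Bertsimas and Sim [4] bound the outage probability of the $D$-norm set by $\exp(-\Gamma^2/2N)$. Bertsimas, den Hertog and Pauphilet [5] treat general convex uncertainty sets and allow dependent noise, taking sub-Gaussian bounds on the noise as an input. A single sub-Gaussian constant is too crude for our purpose. Tying $k$ coordinates together makes the variance proxy of order $k$, and inserting this proxy gives a budget of order $\sqrt{Nk\log(1/\delta)}$.

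### 2.2 Concentration under Linear Constraints

Existing techniques fall into three groups.

1) *Exchangeability.* Barber [6] proves a Hoeffding inequality for weighted sums of exchangeable variables. It applies to the $CD$-norm set when the widths and the laws are all equal.

2) *Negative association.* Independent log-concave variables conditioned on their sum are negatively associated [7]. Splitting a linear functional by sign and using the Cauchy–Schwarz inequality then gives the right order of the budget for $k=1$, but loses a factor of two in the exponent. This argument does not cover several general equations.

3) *Transference.* A conditioned law can be compared with a product law at a multiplicative cost $e^\kappa$ [8, 9, 10]. This gives a budget of order $\sqrt{N(\kappa+\log(1/\delta))}$. For row and column sums, Lyu and Mukherjee [9] obtain $\kappa=O(k\log k)$ in their best cases.

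Our proof is geometric. The closest argument is that of Livshyts, Paouris and Pivovarov [11], who bound marginal densities of product measures by slicing densities into boxes and rearranging them (see also [12, 13]). Their estimates for sections of boxes carry factors such as $2^{k/2}$, which would again lead to $\sqrt{Nk}$. We instead compare a box with the cube *in the same subspace*, so that no such factor appears.

## 3 Hoeffding's Inequality under Linear Constraints

Let $H\subset\mathbb R^N$ be an affine subspace of codimension $k<N$. We say that $X$ has a *conditioned product law* on $H$ if its density with respect to Lebesgue measure on $H$ is proportional to $\prod_jg_j(x_j)$, for some functions $g_j\ge0$. We call $g_j$ *symmetric unimodal* if it is bounded, even and non-increasing on $[0,\infty)$.

Let $a_1^*\ge\dots\ge a_N^*$ denote the numbers $|a_j|$ in decreasing order, and define

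$$M(t)=\frac{\sinh t}{t}\le e^{t^2/6},\qquad \Phi_k(a)=\exp\Big(\sum_{j\le k}a_j^*\Big)\prod_{j>k}M(a_j^*).$$

Note that $M$ is the moment generating function of the uniform law on $[-1,1]$, and that $\Phi_k$ is non-decreasing in every $|a_j|$.

**Theorem 1** (Hoeffding's inequality under $k$ equations). *Let $X$ have a conditioned product law on $H$, and let $a\in\mathbb R^N$.*

*(a) If $H$ is a linear subspace and every $g_j$ is symmetric unimodal and vanishes outside $[-1,1]$, then $\mathbb E e^{a^\top X}\le\Phi_k(a)$.*

*(b) If every $g_j$ is log-concave and vanishes outside an interval of length $2$, then $\mathbb E e^{a^\top(X-\mathbb EX)}\le\Phi_k(2a)$.*

The proof is given in Appendix A. By Markov's inequality, case (a) gives

$$\Pr\Big[a^\top X\ge\sum_{j\le k}a_j^*+t\Big]\le\exp\Big(-\frac{3t^2}{2\sum_{j>k}(a_j^*)^2}\Big),\qquad t>0.\tag{3}$$

In case (b), the same bound holds for $\frac12a^\top(X-\mathbb EX)$. Thus the conditioning does no more harm than an adversary who controls the $k$ most important coordinates. Case (b) also covers linear inequalities, each of which counts as one equation after adding a slack variable with coefficient zero.

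## 4 Outage Analysis

Let the test mixture $p$ be a random element of $\mathcal P_N$, the set in Eq. (2) with $\Gamma=N$. Put $\xi_j=(p_j-q_j)/\tilde p_j$. Then $\xi$ lies in the subspace $E=\ker(B\,\mathrm{diag}(\tilde p))$ of dimension $n:=N-k$. We assume that $\xi$ has a conditioned product law on $E$, with every $g_j$ vanishing outside $[-1,1]$, and we consider two alternative assumptions.

**Assumption 1** (Symmetric unimodal). Every $g_j$ is symmetric unimodal.

**Assumption 2** (Log-concave). Every $g_j$ is log-concave, and $\mathbb Ep=q$.

**Definition 1** (Outage probability). For a loss vector $f\in\mathbb R_+^N$, the outage probability is $\Pr[f^\top p>\max_{p'\in\mathcal P_\Gamma}f^\top p']$. For $i=1,2$, let $\pi_i(N,k,\Gamma)$ be its supremum over $q,\tilde p,B,f$ and all laws that satisfy Assumption $i$.

**Definition 2** (Optimal budget). $\Gamma_i(N,k,\delta)=\inf\{\Gamma>0:\pi_i(N,k,\Gamma)\le\delta\}$.

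For any model $w$ chosen independently of $p$, the loss $\sum_jp_jf_j(w)$ exceeds $F_\Gamma(w)$ with probability at most $\pi_i$. No convexity or optimality is needed. The value $F_\Gamma(w)$ must be computed over all of $\mathcal P_\Gamma$, which takes one linear program, and not only over the cutting planes stored by an algorithm.

Let $S_n$ be a sum of $n$ independent uniform variables on $[-1,1]$, and let $T_n(t)=\Pr[S_n>t]$.

**Theorem 2** (Any number of equations). *Let $1\le k<\Gamma<N$ and $T=T_{N-k}(\Gamma-k)$. Then*

$$\frac1e\Big(1-\frac k\Gamma\Big)T\ \le\ \pi_1(N,k,\Gamma)\ \le\ \min\Big\{eT\log\frac eT,\ \ \exp\Big(-\frac{3(\Gamma-k)^2}{2(N-k)}\Big)\Big\}.\tag{4}$$

*The lower bound also holds for $\pi_2$.*

**Theorem 3** ($CD$-norm set). *There is an absolute constant $C$ such that, for $2\le\Gamma<N$,*

$$\frac1{2e}\,T_{N-1}(\Gamma-1)\le\pi_1(N,1,\Gamma)\le C\,T_{N-1}(\Gamma-1).$$

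*If moreover $N\to\infty$ and $\Gamma=o(N)$, then $\pi_1(N,1,\Gamma)\sim T_{N-1}(\Gamma-1)\sim T_N(\Gamma)$.*

By Birnbaum's peakedness comparison [14], $T_N(\Gamma)$ is the worst-case outage probability of the unconstrained $D$-norm set under Assumption 1. For $\Gamma=o(N)$, the constraint $\mathbf 1^\top p=1$ is therefore asymptotically free, however unequal the widths are.

**Theorem 4** (Skewed laws). *For $2k<\Gamma<2N$, the upper bound in Eq. (4), evaluated at $\Gamma/2$, holds for $\pi_2(N,k,\Gamma)$. If $N\to\infty$, $k=o(\sqrt N)$ and $\sqrt N\ll\Gamma\ll N$, then*

$$\log\pi_2(N,k,\Gamma)\sim\log\pi_1(N,k,\Gamma)\sim-\frac{3\Gamma^2}{2N}.$$

**Corollary 1** (Optimal budget). *Define $t_n(\delta)$ by $T_n(t_n(\delta))=\delta$. As $\delta\to0$, uniformly over $1\le k<N$,*

$$\frac{\Gamma_1(N,k,\delta)}{k+t_{N-k}(\delta)}\to1,\qquad 1-o(1)\le\frac{\Gamma_2(N,k,\delta)}{k+t_{N-k}(\delta)}\le2+o(1).$$

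*In particular, both budgets are $\Theta(\min\{N,\,k+\sqrt{N\log(1/\delta)}\})$ for all $\delta$ below an absolute constant.*

The proofs are given in Appendices B–D. Our analysis differs from the techniques of Section 2.2 in two respects. First, $k$ is added to the sampling fluctuation rather than multiplied by it, and no regularity of $B$ or of the widths is assumed. Second, the bounds are matched by a simple instance with a uniform law and losses in $\{0,1\}$.

## 5 Comparison with Existing Guarantees

Table 1 lists sufficient budgets, with $\ell=\log(1/\delta)$. The starred works do not study the set in Eq. (2), and their entries show what the corresponding tool yields for it.

**Table 1:** Budgets that guarantee outage probability $\delta$.

| Method | Equations | Laws | Budget |
|---|---|---|---|
| Bertsimas–Sim [4] | none | independent, symmetric | $\sqrt{2N\ell}$ |
| Exchangeability* [6] | $k=1$, equal widths | exchangeable | $\sqrt{(2+o(1))N\ell}$ |
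| Negative association* [7] | $k=1$ | Assumption 2 | $\sqrt{4N\ell/3}$ |
| Sub-Gaussian constant* [5] | any | proxy of order $k$ | order $\sqrt{Nk\ell}$ |
| Transference* [9] | row and column sums | tame margins | order $\sqrt{N(k\log k+\ell)}$ |
| **Theorem 2** | any | Assumption 1 | $k+\sqrt{2(N-k)\ell/3}$ |
| **Theorem 4** | any | Assumption 2 | $2k+\sqrt{8(N-k)\ell/3}$ |

In the region-by-device example, the budget for fixed $\delta$ drops from order $N^{3/4}$ or more to the optimal order $N^{1/2}$. Concretely, take $N=10^4$ and $\delta=10^{-3}$ under Assumption 1. Theorem 2 certifies $\Gamma=216$ for the $CD$-norm set, and $\Gamma=412$ when all $199$ independent totals are known.

These budgets are far too small for $\mathcal P_\Gamma$ to contain the test mixture. For the uniform law with $\tilde p\le q$, Lemma 2 below with $h_j(x)=e^{-\theta|x|}$ gives $\Pr[p\in\mathcal P_\Gamma]\le\exp(-6(n/2-\Gamma)^2/n)$ for $\Gamma\le n/2$. Containing $p$ would thus require a budget of about $5000$ in the example.

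## 6 Conclusion

We have shown that the budget of the $CD$-norm set controls its outage probability under unimodality or log-concavity assumptions, and we have determined the optimal budget for any number of linear equations. Two gaps remain. For general $k$, the bounds in Eq. (4) differ by the factors $\log(e/T)$ and $1-k/\Gamma$. For skewed laws with $k$ of order $\sqrt N$ or larger, the optimal budget is determined only within a factor of two.

# Appendix

We write $Q=[-1,1]^N$, $\|\cdot\|$ for the Euclidean norm, and $\circ$ for the entrywise product. Besides the Brunn–Minkowski inequality and the central limit theorem, we use the following results.

- **(F1)** Marginals and convolutions of log-concave densities are log-concave, and so are their tail functions on $\mathbb R$ [15].
- **(F2)** A log-concave density on $\mathbb R$ with standard deviation $\sigma$ is at least $1/(e\sqrt{12}\,\sigma)$ at its mean. Indeed, its value at the mean is at least $1/e$ times its maximum [16], and the maximum of any density is at least $1/(\sqrt{12}\,\sigma)$.
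- **(F3)** The section of $Q$ by a linear subspace of codimension $k$ has volume at least $2^{N-k}$ [17] and at most $2^{k/2}2^{N-k}$ [18].
- **(F4)** If log-concave densities converge weakly to a law that is not supported on a hyperplane, then the limit has a log-concave density, and the densities converge almost everywhere [19]. By log-concavity, they then converge at every point off the boundary of the limiting support.
- **(F5)** If $\sqrt n\ll t\ll n$, then $\log T_n(t)\sim-3t^2/(2n)$ (Cramér's moderate deviation theorem [20]).

## A Proof of Theorem 1

Let $E$ be a linear subspace of dimension $n=N-k\ge1$. For $r\in[0,\infty)^N$, put $Q(r)=\prod_j[-r_j,r_j]$ and $V(r)=\mathrm{vol}_n(E\cap Q(r))$. Let $\Pi_n(r)$ be the product of the $n$ largest entries of $r$.

Part (i) of the next lemma is Anderson's inequality [21]. Part (iii) can be seen as an integrated form of the cone-volume bound for symmetric polytopes [22].

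**Lemma 1.** *(i) $\mathrm{vol}_n((c+E)\cap(c'+Q(r)))\le V(r)$ for all $c,c'\in\mathbb R^N$. (ii) $V$ is non-decreasing and concave in each $r_j$ separately. (iii) $V(r)\le V(\mathbf 1)\,\Pi_n(r)$ for $r\in(0,\infty)^N$.*

***Proof of Lemma 1:*** (i) Let $K$ be the intersection, and suppose that it is nonempty. Then $\frac12(K-K)\subset E\cap Q(r)$, and the Brunn–Minkowski inequality applies.

(ii) Monotonicity is clear. If $x_j$ vanishes on $E$, then $V$ does not depend on $r_j$. Otherwise, fix the other entries and a large $R$, and consider $E\cap Q(r)$ with $r_j=R$. The image of its volume measure under $x\mapsto x_j$ has an even log-concave density $v$, which is non-increasing on $[0,\infty)$. For $r_j\le R$ we have $V(r)=2\int_0^{r_j}v$, which is concave.

(iii) By (ii) and $V\ge0$, multiplying one entry of $r$ by $t\ge1$ multiplies $V$ by at most $t$. Let $\lambda$ be the $n$-th largest entry of $r$. Since $V(\lambda\mathbf 1)=\lambda^nV(\mathbf 1)$,

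$$V(r)\le V(\max\{r,\lambda\mathbf 1\})\le V(\lambda\mathbf 1)\prod_j\max\{r_j/\lambda,1\}=V(\mathbf 1)\,\Pi_n(r).\qquad\square$$

**Lemma 2.** *Let $h_j:[-1,1]\to(0,1]$ have intervals as superlevel sets, and put $\bar h_j=\frac12\int_{-1}^1h_j$. For every $c\in\mathbb R^N$,*

$$\int_{(c+E)\cap Q}\prod_jh_j(x_j)\,dx\le V(\mathbf 1)\,\Pi_n(\bar h).\tag{A.1}$$

*In particular, for every $a\in\mathbb R^N$,*

$$\int_{(c+E)\cap Q}e^{a^\top x}dx\le V(\mathbf 1)\,\Phi_k(a).\tag{A.2}$$

***Proof of Lemma 2:*** Let $r_j(u)$ be half the length of $\{h_j>u\}$, so that $\int_0^1r_j(u)\,du=\bar h_j$. Write $h_j(x)=\int_0^1\mathbb 1\{h_j(x)>u\}\,du$ and apply Lemma 1(i). The left side of Eq. (A.1) is then at most

$$\int_{[0,1]^N}V(r_1(u_1),\dots,r_N(u_N))\,du.$$

By Lemma 1(ii) and Jensen's inequality in one coordinate at a time, this is at most $V(\bar h)$. Lemma 1(iii) gives Eq. (A.1).

Now take $h_j(x)=e^{a_jx-|a_j|}$. Then $\bar h_j=e^{-|a_j|}M(a_j)=\int_0^1e^{-2|a_j|y}dy$ decreases in $|a_j|$. Hence $\Pi_n(\bar h)=\prod_{j>k}e^{-a_j^*}M(a_j^*)$, and multiplying by $e^{\|a\|_1}$ gives Eq. (A.2). $\square$

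Passing to the sum and difference of two independent copies, as we do next, is a standard device (see, *e.g.*, [23]). Its role here is to preserve the product form while producing symmetry.

**Lemma 3.** *Call a random vector a* box mixture *on $E$ if it has the law of $R\circ Y$, where $R\in(0,1]^N$ is random and, given $R$, the vector $Y$ is uniform on $Q\cap\{y:R\circ y\in E\}$.*

*(i) In Theorem 1(a), $X$ is a box mixture on $H$.*

*(ii) In Theorem 1(b), let $X'$ be an independent copy of $X$. Then $D=(X-X')/2$ is a box mixture on the linear subspace parallel to $H$.*

***Proof of Lemma 3:*** (i) If $x_j$ vanishes on $H$, replace $g_j$ by $\mathbb 1_{[-1,1]}$, which does not change the law. Write each $g_j$ as an integral of the indicators of its superlevel sets, which are symmetric subintervals of $[-1,1]$. This represents the law of $X$ as a mixture of uniform laws on the sets $H\cap Q(r)$. Those with some $r_j=0$ have zero weight.

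(ii) Given $(X+X')/2=z$, the vector $D$ has density proportional to $\prod_jg_j(z_j+d_j)g_j(z_j-d_j)$ on the parallel subspace. Each factor is an even log-concave function of $d_j$ that vanishes for $|d_j|>1$. It is therefore symmetric unimodal, and (i) applies conditionally. $\square$

***Proof of Theorem 1:*** For a box mixture, Eq. (A.2) applied conditionally on $R$ gives

$$\mathbb E\big[e^{a^\top(R\circ Y)}\mid R\big]\le\Phi_k(a\circ R)\le\Phi_k(a).\tag{A.3}$$

This proves (a). For (b), Jensen's inequality and Lemma 3(ii) give $\mathbb Ee^{a^\top(X-\mathbb EX)}\le\mathbb Ee^{2a^\top D}\le\Phi_k(2a)$. $\square$

## B Proof of Theorem 2

The first lemma is the duality step of [4], in geometric form.

**Lemma 4.** *For every instance and every $\Gamma>0$, there is $\gamma\in Q$ such that an outage implies $\gamma^\top\xi\ge\Gamma$.*

***Proof of Lemma 4:*** In the coordinates $\xi$, the points of $\mathcal P_N$ at which an outage occurs form a convex set, which we may assume is nonempty. It is disjoint from the ball $\{\|x\|_1\le\Gamma\}$, because a point of $\mathcal P_N$ in that ball belongs to $\mathcal P_\Gamma$. Separate the two sets by a vector $\gamma$ with $\|\gamma\|_\infty=1$. The maximum of $\gamma^\top x$ on the ball is $\Gamma$. $\square$

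**Lemma 5.** *For $s>0$, $0<\Gamma<s+k$ and $i=1,2$,*

$$\pi_i(N,k,\Gamma)\ge T_n\Big(\frac{\Gamma s}{s+k}\Big)-T_n(s).$$

***Proof of Lemma 5:*** Take

$$q=\tilde p=\frac1{n+s}\Big(\underbrace{1,\dots,1}_{n},\underbrace{\tfrac sk,\dots,\tfrac sk}_{k}\Big),$$

and let the equations be $\mathbf 1^\top p=1$ and $p_{n+1}=\dots=p_N$. With $S=\xi_1+\dots+\xi_n$, they say that $\xi_j=-S/s$ for all $j>n$. Let $p$ be uniform on $\mathcal P_N$, which satisfies both assumptions. Then $\xi_1,\dots,\xi_n$ are independent uniform variables conditioned on $|S|\le s$.

Let $f_j=1$ for $j\le n$ and $f_j=0$ otherwise, so that $f^\top p=(n+S)/(n+s)$. Every point of $\mathcal P_\Gamma$ satisfies $|S|(1+k/s)\le\|\xi\|_1\le\Gamma$. An outage therefore occurs whenever $S>\Gamma s/(s+k)$. This has probability at least $\Pr[\Gamma s/(s+k)<S_n\le s]$. $\square$

The next lemma is a version of a known comparison for log-concave laws [24].

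**Lemma 6.** *For $0<t<n$ and $T=T_n(t)$, we have $\inf_{\theta\ge0}e^{-\theta t}M(\theta)^n\le eT\log(e/T)$.*

***Proof of Lemma 6:*** The function $h=-\log T_n$ is convex and non-decreasing by (F1). Put $\eta=1/\log(e/T)\in(0,1)$ and $\theta=(1-\eta)h'(t)$. Convexity gives $\theta(S_n-t)\le(1-\eta)(h(S_n)-h(t))$. Since $T_n(S_n)$ is uniform on $(0,1)$, we obtain

$$\mathbb Ee^{\theta(S_n-t)}\le T^{1-\eta}\int_0^1u^{\eta-1}du=T^{1-\eta}/\eta.$$

Finally, $T^{-\eta}\le e$. $\square$

***Proof of Theorem 2:*** Put $t=\Gamma-k$. By Lemma 4 and Theorem 1(a), $\pi_1\le e^{-\theta t}M(\theta)^n$ for every $\theta\ge0$. Lemma 6 and $M(\theta)\le e^{\theta^2/6}$ give the two upper bounds.

For the lower bound, fix $u\in(0,1)$, choose $s\in(t,n)$ with $T_n(s)=uT$, and put $\lambda=k/\Gamma$. Then

$$\frac{\Gamma s}{s+k}=t+\frac{k(s-t)}{s+k}\le t+\lambda(s-t).$$

Log-concavity gives $T_n(t+\lambda(s-t))\ge u^\lambda T$. By Lemma 5,

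$$\pi_i(N,k,\Gamma)\ge(u^{k/\Gamma}-u)\,T_n(\Gamma-k),\qquad i=1,2.\tag{B.1}$$

Take $u=1/e$ and use $e^{-\lambda}-e^{-1}\ge(1-\lambda)/e$. $\square$

## C Proof of Theorem 3

Let $e_\theta$ be the density proportional to $e^{\theta x}$ on $[-1,1]$. Its variance is $\sigma_\theta^2=\theta^{-2}-\sinh^{-2}\theta$, with $\sigma_0^2=1/3$.

**Lemma 7.** *We have $\sigma_\theta^2\le\min\{1/3,\theta^{-2}\}$. Moreover, every log-concave density on $[-1,1]$ has variance at most $1/3$.*

***Proof of Lemma 7:*** The bound $\theta^{-2}$ is clear. For $\theta^2<3$, we have $M(\theta)^2\le e^{\theta^2/3}\le(1-\theta^2/3)^{-1}$, which rearranges to $\sigma_\theta^2\le1/3$.

Given a log-concave density $g$, choose $e_\theta$ with the same mean. The set $\{g>e_\theta\}$ is an interval. If it is empty, the densities agree almost everywhere. Otherwise, let $\alpha,\beta$ be its endpoints. Then $\int(x-\alpha)(x-\beta)(g-e_\theta)\le0$, so $g$ has the smaller variance. $\square$

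Let $\tau_n$ be the density of $S_n$. For $0\le x<n$, let $\theta=\theta(x)\ge0$ be such that $e_\theta$ has mean $x/n$. Let $\tau_{n,\theta}$ be the $n$-fold convolution of $e_\theta$.

**Lemma 8.** *With $\theta=\theta(x)$,*

$$\tau_n(x)=e^{-\theta x}M(\theta)^n\,\tau_{n,\theta}(x),\qquad\tau_{n,\theta}(x)\ge\frac1{e\sqrt{12n}\,\sigma_\theta}.\tag{C.1}$$

*Furthermore,*

$$\tau_n(x)\ge\frac{e^{-3x^2/n}}{2e\sqrt n}\quad\text{for }0\le x\le\frac n3,\qquad T_n(x)\ge\frac{e^{-6x^2/n}}{40}\quad\text{for }0\le x\le\frac n6.\tag{C.2}$$

***Proof of Lemma 8:*** Eq. (C.1) follows from exponential tilting and (F2). Let $u=x/n\le1/3$. The density $(1+3uy)/2$ on $[-1,1]$ has mean $u$. Its relative entropy with respect to the uniform law is at most its $\chi^2$-divergence, which is $3u^2$. Jensen's inequality therefore gives $\log M(\theta)\ge\theta u-3u^2$. Together with $\sigma_\theta\le1/\sqrt3$, this proves the first bound in Eq. (C.2). Integrating it over $[x,x+\sqrt n/6]$ proves the second. $\square$

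***Proof of Theorem 3:*** Here $n=N-1\ge2$. The lower bound in the first claim is part of Theorem 2. By Lemmas 3(i) and 4, for the upper bounds it suffices to consider $\Pr[\gamma^\top Y\ge\Gamma]$, where $\gamma\in Q$ and $Y$ is uniform on $Q\cap b^\perp$ for a unit vector $b$.

Let $\bar\gamma$ be the projection of $\gamma$ onto $b^\perp$, and put $\rho=\|\bar\gamma\|$. We may assume that $\rho>0$. The variable $\gamma^\top Y=\bar\gamma^\top Y$ has density

$$\psi(s)=\frac{\mathrm{vol}_{n-1}(Q\cap b^\perp\cap\{\gamma^\top x=s\})}{\rho\,\mathrm{vol}_n(Q\cap b^\perp)}.$$

We apply (F3), and Eq. (A.2) for the subspace $b^\perp\cap\gamma^\perp$ of codimension two. For $\theta\ge0$ and $a\in\{\gamma,\bar\gamma\}$, they give

$$\psi(0)\le1/\rho,\qquad\psi(s)\le\psi(0)\,e^{-\theta s}\,\Phi_2(\theta a).\tag{C.3}$$

For $1\le s<N$, take $a=\gamma$ and $\theta=\theta(s-1)$. We have $\Phi_2(\theta\gamma)\le e^{2\theta}M(\theta)^{n-1}$ and $e^\theta/M(\theta)\le1+2\theta$. Hence Eq. (C.1) yields

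$$\frac{\psi(s)}{\tau_n(s-1)}\le\frac{(1+2\theta)\,\psi(0)}{\tau_{n,\theta}(s-1)}.\tag{C.4}$$

**The bound with an absolute constant.** Suppose first that $\rho\ge\sqrt n/5$. By Eq. (C.1) and Lemma 7, the right side of Eq. (C.4) is at most $5e\sqrt{12}\,\sigma_\theta(1+2\theta)\le125$. Integrating over $s\ge\Gamma$ proves the claim.

Suppose next that $\nu:=\sqrt n/\rho>5$. Let $s=y\sqrt n$ with $y\ge1$. Take $a=\bar\gamma$ in Eq. (C.3), use $\Phi_2(\theta\bar\gamma)\le\exp(\sqrt2\,\theta\rho+\theta^2\rho^2/6)$, and optimize over $\theta$. This gives

$$\psi(s)\le\frac\nu{\sqrt n}\,e^{-\frac32(\nu y-\sqrt2)^2}\le\frac\nu{\sqrt n}\,e^{-\frac34\nu^2y^2}\le\frac{e^{-3y^2}}{2e\sqrt n}.$$

Moreover, $\psi$ vanishes beyond $\rho\sqrt N\le n/3$. By Eq. (C.2), $\psi(s)\le\tau_n(s)\le\tau_n(s-1)$ for all $s\ge\sqrt n$. This proves the claim for $\Gamma\ge\sqrt n$. For smaller $\Gamma$ it is trivial, since $\inf_nT_n(\sqrt n-1)>0$ by the central limit theorem.

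**The asymptotic lower bound.** Let $\Gamma=o(N)$, and put $\Gamma'=\max\{\Gamma,N^{1/4}\}$. Then $T_n(\Gamma'-1)\sim T_n(\Gamma-1)$, and $\pi_1$ is non-increasing in $\Gamma$. Apply Eq. (B.1) at $\Gamma'$. Letting $N\to\infty$ and then $u\to0$ gives $\liminf\pi_1/T_n(\Gamma-1)\ge1$.

**The asymptotic upper bound.** Consider any sequence of pairs $(\gamma,b)$. Passing to a subsequence, assume that

$$\rho/\sqrt N\to\varrho\in[0,1],\qquad\|\gamma\|^2/N\to v\in[\varrho^2,1],\qquad\Gamma/\sqrt N\to y\in[0,\infty].$$

We first identify the limit of $\psi$ when $\varrho>0$. Write $b=\beta_N\gamma/\sqrt N+b'$ with $b'\perp\gamma$. Then $\|b'\|^2\to\varrho^2/v>0$, and along a further subsequence $\beta_N\to\beta$, where $\beta^2=(v-\varrho^2)/v^2$.

Let $U$ be uniform on $Q$, and put $A_N=\gamma^\top U/\sqrt N$ and $W_N=b'^\top U$. The set $J=\{j:|b'_j|>N^{-1/8}\}$ has at most $N^{1/4}$ elements, so its contribution to $A_N$ tends to zero. The contributions of the remaining coordinates to $(A_N,W_N)$ are sums of uniformly small independent terms. Their covariance is $-\frac13\sum_{j\in J}\gamma_jb'_j/\sqrt N\to0$.

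By Lindeberg's theorem, along a subsequence $(A_N,W_N)$ converges in law to an independent pair $(A,W)$. Here $A$ is normal with mean zero and variance $v/3$; denote its density by $\varphi_v$. The variable $W$ has variance $\varrho^2/(3v)>0$, since the fourth moments of $W_N$ are bounded. By (F4) it has an even log-concave density $\omega$.

Let $m_N$ be the density of $(A_N,b^\top U)=(A_N,\beta_NA_N+W_N)$. Then $\sqrt N\psi(\sqrt Nz)$ is the normalization of $z\mapsto m_N(z,0)$. By (F4), $m_N(z,0)\to\varphi_v(z)\omega(\beta z)$ for all but at most two values of $z$, and $z=0$ is not an exception. These functions are even and log-concave, so the convergence gives them a common exponential envelope. Dominated convergence now yields

$$\sqrt N\,\psi(\sqrt Nz)\to\psi_\infty(z):=\frac{\varphi_v(z)\,\omega(\beta z)}{\mathbb E\,\omega(\beta A)},\tag{C.5}$$

both at $z=0$ and in $L^1$.

We also record that, by Eq. (3) with $a=\bar\gamma$,

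$$\Pr[\gamma^\top Y\ge\Gamma]\le\exp\big(-\tfrac32(\Gamma/\rho-1)^2\big)\quad\text{for }\Gamma\ge\rho.\tag{C.6}$$

There are four cases.

1. *$y<\infty$ and $\varrho>0$.* The weight $\omega(\beta z)$ is even and non-increasing in $|z|$. Hence $\int_y^\infty\psi_\infty\le\int_y^\infty\varphi_v\le\int_y^\infty\varphi_1=\lim T_n(\Gamma-1)$.
2. *$y<\infty$ and $\varrho=0$.* If $y>0$, the probability tends to zero by Eq. (C.6). If $y=0$, it is at most $1/2=\lim T_n(\Gamma-1)$ by symmetry.
3. *$y=\infty$ and $\varrho<1$.* By Eq. (C.6) and (F5), the probability is $o(T_n(\Gamma-1))$.
4. *$y=\infty$ and $\varrho=1$.* Now $v=1$ and $\beta=0$, so Eq. (C.5) gives $\sqrt N\psi(0)\to\sqrt{3/(2\pi)}$. Uniformly for $s\in[\Gamma,2\Gamma]$, we have $\theta(s-1)\to0$. By Lindeberg's theorem and (F4), also $\sqrt n\,\tau_{n,\theta}(s-1)\to\sqrt{3/(2\pi)}$ uniformly. Thus Eq. (C.4) gives $\psi(s)\le(1+o(1))\tau_n(s-1)$ on this interval. The mass beyond $2\Gamma$ is at most $CT_n(2\Gamma-1)$, which is $o(T_n(\Gamma-1))$ by (F5).

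In each case, the probability is at most $(1+o(1))T_n(\Gamma-1)$.

Finally, $T_n(\Gamma+1)\le T_N(\Gamma)\le T_n(\Gamma-1)$. Put $h=-\log T_n$ and $x=\Gamma+1$. Convexity and Eq. (C.2) give

$$h(x)-h(x-2)\le\frac{2h(2x+\sqrt n)}{x+\sqrt n}\to0.$$

Hence $T_N(\Gamma)\sim T_n(\Gamma-1)$. $\square$

## D Proofs of Theorem 4 and Corollary 1

***Proof of Theorem 4:*** By Lemma 4 and Theorem 1(b), $\pi_2\le e^{-\theta(\Gamma/2-k)}M(\theta)^n$ for every $\theta\ge0$. The first claim follows as in Theorem 2.

For the second claim, Theorem 2 and (F5) give the asymptotics of $\log\pi_1$ and the lower bound on $\pi_2$. It remains to bound $\Pr[\gamma^\top\xi\ge\Gamma]$ for $\gamma\in Q$ under Assumption 2.

Put $\Lambda(\theta)=\log\mathbb Ee^{\theta\gamma^\top\xi}$ and fix $\theta\in\mathbb R$. Tilting the law of $\xi$ by $e^{\theta\gamma^\top x}$ gives another conditioned product law with log-concave factors. Let $X,X'$ be independent samples from it, and write $D=(X-X')/2=R\circ Y$ as in Lemma 3(ii). For $\eta>0$, Eq. (A.3) gives

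$$\Lambda(\theta+\eta)+\Lambda(\theta-\eta)-2\Lambda(\theta)=\log\mathbb Ee^{2\eta\gamma^\top D}\le2k\eta+\log\mathbb Ee^{\frac23\eta^2\|R\|^2}.\tag{D.1}$$

Next we bound $\mathbb E\|R\|^2$. Condition on $R$, and apply Eq. (A.1) to $Y$ with $h_j(x)=e^{-\lambda R_j^2x^2}$. Comparing first-order terms as $\lambda\downarrow0$ shows that $3\,\mathbb E[\|D\|^2\mid R]$ is at least the sum of the $n$ smallest $R_j^2$. This sum is at least $\|R\|^2-k$.

On the other hand, each $X_j$ is constant or log-concave on $[-1,1]$. By Lemma 7, $\mathbb E\|D\|^2=\frac12\sum_j\mathrm{Var}\,X_j\le N/6$. Therefore $\mathbb E\|R\|^2\le N/2+k$.

Put $\eta=\epsilon/\sqrt N$. Since $0\le\|R\|^2\le N$, convexity of the exponential bounds the right side of Eq. (D.1) by

$$d:=\frac{2k\epsilon}{\sqrt N}+\Big(\frac12+\frac kN\Big)\big(e^{2\epsilon^2/3}-1\big).$$

Choose $\epsilon\to0$ with $k/(\epsilon\sqrt N)\to0$. Then $d\sim\epsilon^2/3$.

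We have $\Lambda(0)=0$, and $\Lambda(-\eta)\ge0$ because $\mathbb E\xi=0$. Summing the second differences gives $\Lambda(m\eta)\le m(m+1)d/2$ for every integer $m\ge1$. With $m=\lceil3\Gamma/(\epsilon\sqrt N)\rceil\to\infty$, we obtain

$$\log\Pr[\gamma^\top\xi\ge\Gamma]\le\Lambda(m\eta)-m\eta\Gamma\le-(1-o(1))\frac{3\Gamma^2}{2N}.\qquad\square$$

***Proof of Corollary 1:*** The function $-\log(2T_n)$ is convex and vanishes at zero. Hence, for $\delta'<\delta<1/2$,

$$1\le\frac{t_n(\delta')}{t_n(\delta)}\le\frac{\log(1/(2\delta'))}{\log(1/(2\delta))}.\tag{D.2}$$

Take $\delta'=\delta/\log^2(1/\delta)$. For small $\delta$ we have $e\delta'\log(e/\delta')\le\delta$. Theorems 2 and 4 then give $\Gamma_1\le k+t_n(\delta')$ and $\Gamma_2\le2(k+t_n(\delta'))$. By Eq. (D.2), $t_n(\delta')/t_n(\delta)\to1$ uniformly in $n$.

For the lower bounds, apply Lemma 5 with $s=t_n(\delta)$ and $\Gamma=(s+k)\,t_n(3\delta)/s$. The outage probability is at least $2\delta$, so $\Gamma_i\ge\Gamma$. By Eq. (D.2), $t_n(3\delta)/s\to1$ uniformly in $n$.

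Finally, Eq. (C.2) and $M(\theta)\le e^{\theta^2/6}$ give, for $\delta<1/40$,

$$\min\Big\{\frac n6,\sqrt{\frac n6\log\frac1{40\delta}}\Big\}\le t_n(\delta)\le\min\Big\{n,\sqrt{\frac{2n}3\log\frac1\delta}\Big\}.$$

Considering $k\le N/2$ and $k>N/2$ separately gives the stated order. $\square$

## E Discussion of the Assumptions

The guarantee of [4] needs only symmetry. After conditioning on a single equation, symmetry is no longer enough.

**Fact 1.** *Let $N$ be even and $\eta\in(0,1)$. There is a $CD$-norm instance, with widths within a factor $1+\eta$ of each other and with all $g_j$ equal to one bounded even function, whose outage probability is at least $1/2$ for every $\Gamma<(1-\eta)N$.*

***Proof of Fact 1:*** Let $\sigma\in\{\pm1\}^N$ satisfy $\mathbf 1^\top\sigma=0$. Choose a probability vector $\tilde p\in\sigma^\perp$, close to $\mathbf 1/N$, that is not orthogonal to any sign vector $\sigma'\ne\pm\sigma$. This is possible because $\sigma^\perp$ is not contained in a finite union of other hyperplanes.

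Put $q=\tilde p$, and choose $\eta'\in(0,\eta]$ smaller than all the numbers $|\tilde p^\top\sigma'|$. Let $g_j$ be the indicator of $\{1-\eta'\le|x|\le1\}$. The conditioned law is well defined, since $\prod_jg_j$ equals one near $(1-\eta'/2)\sigma\in E$.

If $\xi$ has sign vector $\sigma'$, then $|\tilde p^\top\sigma'|=|\tilde p^\top(\sigma'-\xi)|\le\eta'$. Hence the sign vector is $\sigma$ or $-\sigma$, each with probability $1/2$.

Take $f_j=c+\sigma_j/\tilde p_j$, with $c$ large enough that $f\ge0$. Then $f^\top(p-q)=\sigma^\top\xi$. This is at most $\Gamma$ on $\mathcal P_\Gamma$, and it is at least $(1-\eta)N$ whenever the sign vector is $\sigma$. $\square$
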